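# How many pure nodes are needed? Minimax rates and consistency thresholds in the degree-corrected mixed membership model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for the degree-corrected mixed membership (DCMM) model estimate memberships by hunting for pure nodes, and their guarantees require the signal-to-noise ratio to exceed $\log n$. We determine when this requirement is real. For a fixed number of communities we find, up to constant factors, the minimax risks for the memberships and for the mixing matrix. They are explicit functions of the sparsity, the separation, the degree heterogeneity and the number of pure or nearly pure nodes. With $m$ pure nodes per community, fixed separation and severe heterogeneity, the memberships can be estimated consistently if and only if the average degree grows faster than $1+\log^2(n/m)/\log n$. Bounded heterogeneity lowers this threshold. The mixing matrix can be estimated consistently even at bounded degree. The rates are attained by a polynomial-time algorithm, Mixed-HT, which tests half-spaces instead of selecting nodes and does not need to know how many pure nodes there are.

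## 1 Introduction

In many networks a node belongs to several communities at once. The mixed membership stochastic blockmodel (Airoldi et al., 2008) describes such networks, and the DCMM model (Jin, Ke and Luo, 2017) also lets the degrees vary.

Consider an undirected network with $n$ nodes, $K$ communities and adjacency matrix $A$ with zero diagonal. Node $i$ has a degree parameter $\theta(i)>0$ and a membership vector $\pi_i$ in the probability simplex of $\mathbb R^K$. The entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means
$$\Omega(i,j)=\theta(i)\theta(j)\,\pi_i'P\pi_j,$$
where the mixing matrix $P$ is symmetric with entries in $[0,1]$. The goal is to estimate $\Pi=[\pi_1,\dots,\pi_n]'$ and $P$. Identifiability is usually secured by two conditions.

* (I1) $P$ is nonsingular and has unit diagonal.
* (I2) Every community $k$ contains a pure node, that is, a node with $\pi_i=e_k$.

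Let $d$ be the order of the average degree, let $\lambda$ be the order of the smallest singular value of $P$, and call $s=d\lambda^2$ the signal-to-noise ratio.

We review the closest work. Jin, Ke and Luo (2017) and Mao, Sarkar and Chakrabarti (2018, 2021) recover $\Pi$ from the corners of a simplex or cone formed by the leading eigenvectors. Qing and Wang (2020) use the cone of the regularized Laplacian. For their method, Mixed-RSC, they state the error bound $\sqrt{\log n/s}$, and they support the resulting condition $s\gg\log n$ by comparing it with the connectivity threshold of Erdős–Rényi graphs. Jin and Ke (2017) prove a lower bound of order $d^{-1/2}$ for the average error. Ke and Wang (2022) treat severe heterogeneity, with upper and lower bounds that differ by $\sqrt{\log n}$. Their upper bound again needs $s\gg\log n$. Noskov and Panov (2023) and Jiang and Fan (2024) study the estimation of $P$. These results do not say whether $s\gg\log n$ is necessary for average consistency, or how the answer depends on the supply of pure nodes.

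This paper makes three contributions. First, we find the minimax risks. Let $h$ bound the ratio of the largest degree parameter to the typical one, and set
$$\Delta=\min\Big\{1,\sqrt{\tfrac{\log n}{s}}\Big\},\qquad H=\max\Big\{1,\min\Big\{h,\tfrac{\log n}{d}\Big\}\Big\},\qquad \Lambda(x)=\log\Big(e+\tfrac{\log n}{x}\Big),$$
$$v(m)=\min\Big\{1,\ \Big(\frac{\log (n/m)}{\log n}\Big)^{2}\Delta\,\big[\Lambda(s)^2+H\Lambda(Hd)^2\big]\Big\},\qquad v(0)=1.\tag{1}$$
With $m$ pure nodes per community, the risk is of order $s^{-1/2}+v(m)$ for $\Pi$ and $v(m)$ for $P$. Theorem 3.4 also covers networks that have only nearly pure nodes.

Second, we derive the thresholds for consistency and show that degree heterogeneity moves them. For example, take $\lambda$ fixed and $m\approx n\exp(-\log^{0.9}n)$. If $h$ is bounded, any $d\to\infty$ suffices. If $h\ge\log n$, the condition is $d\gg\log^{0.8}n$.

Third, we attain the rates in polynomial time, down to bounded degree. We also show that the corners can be located more accurately than any pure node can be identified.

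Several ideas come from earlier work. Carpentier, Delattre, Roquain and Verzelen (2021) estimate the smallest of $n$ Gaussian means, attained $m$ times, at the optimal rate $\log^2(n/m)/\log^{3/2}n$. They invert Chebyshev tests and match moments, and so do we. For $s\ge\log n$, (1) is their rate multiplied by $s^{-1/2}$. These techniques are also central in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Weighted star counts on held-out nodes are used by Anandkumar et al. (2014), and by Abbe, Li and Sly (2023) to learn bounded-degree graphons. Guédon and Vershynin (2016) use the cut norm at bounded degree. Abdolali, Barbarino and Gillis (2024) maximize volume in the dual simplex.

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_k(X)$ is the $k$-th largest singular value, and $X'$ is the transpose. $X(S,S^*)$ is a submatrix. $\|X\|_{\infty\to1}$ is the maximum of $w'X\tilde w$ over sign vectors $w,\tilde w$. $T_j$ is the Chebyshev polynomial of degree $j$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on the fixed numbers $K,c_0,\gamma$ of Section 3. We always take $n$ larger than such a constant.

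## 2 Methodology

### 2.1 The ideal dual cone and the ideal algorithm

Put $t_i=\theta(i)\sqrt{n/d}$, so that $\Omega(i,j)=(d/n)\,t_it_j\,\pi_i'P\pi_j$. Suppose we knew the points $z_i=t_iB\pi_i$, for some unknown invertible $B$, and the matrix $Q$ with $B'QB=P$. Under (I2),
$$\{u:\ u'z_i\ge0\text{ for all }i\}=\{u:\ B'u\ge0\}.$$
We call this set the ideal dual cone. It gives an ideal algorithm.

* Put its $K$ extreme rays in the columns of a matrix $U$.
* Rescale each column $x$ of $(U')^{-1}$ so that $x'Qx=1$. By (I1), the result is $B$, up to the order of its columns.
* Return $P=B'QB$ and $\pi_i=B^{-1}z_i/\|B^{-1}z_i\|_1$.

This algorithm only needs to decide whether some $u'z_i$ is negative. It does not need to know for which $i$. We make that decision by summing a polynomial over the nodes. For an even $L\ge2$ and an integer $M\ge1$, define
$$\psi(\xi)=\frac1{M\xi}\sum_{j=1}^M\frac{1-T_j(1-2\xi)}2,\qquad F(\eta,\xi)=T_L\big(1-2\eta\,\psi(\xi)\big).$$
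Here $\eta$ will be a rescaled $u'z_i$ and $\xi$ a rescaled expected degree. Multiplying by $\psi(\xi)$ is a polynomial substitute for dividing by the degree.

**Lemma 2.1.** *$\psi$ is a polynomial of degree $M-1$, and $\psi\equiv1$ if $M=1$. For $\xi\in[0,1]$,*
$$\tfrac18\min\{1,M^2\xi\}\le\xi\psi(\xi)\le1.$$
*The absolute values of the coefficients of $F$ sum to at most $36^{ML}$.*

### 2.2 The algorithm: Mixed-HT

The algorithm, named for its half-space tests, uses large constants $C_1,C_2\ge1$ and a small constant $c_1$. Let $L$ be the largest even integer not exceeding $c_1\log n/\Lambda(s)$, and let
$$M=\big\lfloor\min\{\sqrt H,\ \Lambda(s)/\Lambda(Hd)\}\big\rfloor,\qquad \zeta=\frac1{\sqrt s\,\log^2n}.$$
Since $Hd\ge s$, we have $M\ge1$. For a finite list $x$, put $\mathsf U_0(x)=1$ and
$$\mathsf U_l(x)=\sum_{j_1,\dots,j_l\text{ distinct}}x_{j_1}\cdots x_{j_l}.$$
This is $l!$ times the coefficient of $z^l$ in $\prod_j(1+zx_j)$.

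**Algorithm 1 (Mixed-HT).** Input: $A,K,d,\lambda,h$. Output: $\hat\Pi,\hat P$.

**Step 1 (weights).** Assign the nodes independently and uniformly to four blocks $S_0,\dots,S_3$. For each block $a$, start from $X_0=A(S_a,S_a)/(nd)$. For $k=1,\dots,K$, find sign vectors with $w_k'X_{k-1}\tilde w_k\ge0.03\,\|X_{k-1}\|_{\infty\to1}$, and set
$$X_k=X_{k-1}-\frac{X_{k-1}\tilde w_kw_k'X_{k-1}}{w_k'X_{k-1}\tilde w_k}.$$
Let $W_a=[w_1,\dots,w_K]$.

**Step 2 (embedding).** For $a\ne b$ let $\hat\Gamma_{ab}=W_a'A(S_a,S_b)W_b/(nd)$. For each $b$, list the other three block indices as $b_1,b_2,b_3$, with $b_1\neq0$. For $i\in S_b$ put
$$\hat z_i=d^{-1}\hat\Gamma_{b_10}^{-1}W_{b_1}'A(S_{b_1},i),\qquad R_i=\min\big\{h,\ C_1\big(H+d^{-1}\mathbf 1'A(S_{b_1},i)\big)\big\}.$$
Also put
$$\tilde\Gamma_b=\hat\Gamma_{b_2b_3}\hat\Gamma_{b_1b_3}^{-1}\hat\Gamma_{b_10},\qquad \hat Q=\hat\Gamma_{01}\hat\Gamma_{21}^{-1}\hat\Gamma_{20},\qquad \bar z=\frac1n\sum_{i\in S_0}\hat z_i.$$

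**Step 3 (tests).** Fix a $\zeta$-net of the unit sphere with at most $n^K$ points. Test each $u$ in the net as follows.

* If $s<\log n$, let $\mathcal J$ be the set of all nodes. If $s\ge\log n$, reject $u$ when some $u'\hat z_i<-C_2\Delta R_i/2$, and let $\mathcal J=\{i:u'\hat z_i\le C_2\Delta R_i/2\}$. We call this screening.
* For $i\in S_b$, form the two lists
$$x^{(i)}=\Big(A(i,j)\frac{u'\tilde\Gamma_b^{-1}W_{b_2}(j,:)'}{C_2\Delta\, dR_i}\Big)_{j\in S_{b_2}},\qquad \tilde x^{(i)}=\Big(\frac{A(i,j)}{dR_i}\Big)_{j\in S_{b_3}}.$$
Obtain $\hat F_i$ from $F$ by replacing each monomial $\eta^l\xi^r$ with $\mathsf U_l(x^{(i)})\mathsf U_r(\tilde x^{(i)})$.
* Reject $u$ if $\sum_{i\in\mathcal J}\hat F_i>2n$. Accept every $u$ that is not rejected.

**Step 4 (corners).** Among the accepted directions, choose $\hat U=[u_1,\dots,u_K]$ maximizing $|\det\hat U|/\prod_k|u_k'\bar z|$. Obtain $\hat B$ by dividing each column $x$ of $(\hat U')^{-1}$ by $(x'\hat Qx)^{1/2}$.

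**Step 5 (output).** Return $\hat P=\hat B'\hat Q\hat B$. Let $\hat\pi_i$ be the positive part of $\hat B^{-1}\hat z_i$, normalized to sum to one.

Any output that is undefined is replaced by $\mathbf 1/K$ for $\hat\pi_i$, or by $I$ for $\hat P$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors as in Step 1 for any real matrix. Hence Mixed-HT runs in polynomial time for fixed $K$.

## 3 Theoretical analysis

Fix $K\ge2$, $0<c_0\le1/(100K)$ and $0<\gamma<1$. The numbers $d\ge1$, $0<\lambda\le1/2$ and $h\ge1$ may depend on $n$. We make one assumption.

* (A1) $h^2d\le n^{1-\gamma}$.

It ensures that all edge probabilities are at most $n^{-\gamma}$.

A *purity profile* is a nondecreasing function $m:[0,1]\to\{0,1,\dots,\lfloor c_0n\rfloor\}$. Let $\mathcal F$ be the class of DCMM models that satisfy the following conditions.

* (C1) $P$ has unit diagonal and $\sigma_K(P)\ge\lambda$.
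* (C2) $\max_it_i\le h$, $\ \sum_it_i\le n$, and $\sum_it_i\pi_i\pi_i'\succeq c_0nI$.
* (C3) For all $k$ and $\varepsilon$, at least $m(\varepsilon)$ nodes have $t_i\ge c_0$ and $\pi_i(k)\ge1-\varepsilon$.

A constant profile $m$ asks for $m$ pure nodes per community. Define
$$\mathcal V=\inf_{0\le\varepsilon\le1}\{\varepsilon+v(m(\varepsilon))\}.$$
If $s\ge1$, then $\zeta\le\mathcal V\le1$. We use a degree-weighted loss as in Jin and Ke (2017), and a relative loss for $P$:
$$\mathcal L_\Pi=\min_{\mathcal P}\frac1n\sum_i\sqrt{t_i}\,\|\mathcal P\hat\pi_i-\pi_i\|_1,\qquad \mathcal L_P=\min\Big\{1,\ \min_{\mathcal P}\frac{\|\mathcal P\hat P\mathcal P'-P\|}{\|P-\mathbf 1\mathbf 1'\|}\Big\}.$$
Here $\mathcal P$ ranges over permutation matrices.

The first lemma shows that Steps 1 and 2 produce a well-conditioned ideal cone. Set
$$N_a=\frac1n\sum_{j\in S_a}t_jW_a(j,:)'\pi_j',\qquad G_a=\frac1n\sum_{j\in S_a}t_j\pi_j\pi_j',\qquad B=(N_0')^{-1},\qquad Q=N_0PN_0',$$
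and let $\zeta_0=\sqrt{\log n/(ns)}$. Then $B'QB=P$ and $\zeta_0=o(\zeta)$. Below, $C_0$ is a sufficiently large constant.

**Lemma 3.1.** *Under (A1), (C1) and (C2), if $s\ge C_0$, the following hold with probability at least $1-Cn^{-2}$.*

1. *$G_a\succeq(c_0/8)I$ and $\|N_a\|+\|N_a^{-1}\|\le C$ for all $a$.*
2. *$\|\hat\Gamma_{b_10}^{-1}\|+\|\tilde\Gamma_b^{-1}\|\le C/\lambda$ for all $b$. Both $\hat\Gamma_{b_10}^{-1}N_{b_1}P$ and $\tilde\Gamma_b^{-1}N_{b_2}P$ equal $B+O(\zeta_0)$.*
3. *$\hat Q=Q+O(\lambda\zeta_0)$, and the entries of $g=B^{-1}\bar z$ lie in $[c,C]$.*

The next lemma shows that the tests locate the dual cone.

**Lemma 3.2.** *Under (A1) and (C1)–(C3), suppose $s\ge C_0$ and $\mathcal V<1/2$. There is a constant $C_3$ such that, with probability at least $1-Cn^{-2}$, Step 3 accepts every net point with $\min_k(B'u)(k)\ge\zeta$ and rejects every net point with $\min_k(B'u)(k)\le-C_3\mathcal V$.*

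**Theorem 3.3.** *Under (A1), if $s\ge C_0$, then for every model in $\mathcal F$ there is a random permutation matrix $\mathcal P$ such that Mixed-HT satisfies*
$$\mathbb E\|\mathcal P\hat\pi_i-\pi_i\|_1\le C\Big(\frac1{\sqrt{s\,t_i}}+\mathcal V\Big)\quad\text{for all }i,\qquad \mathbb E\,\mathcal L_P\le C\mathcal V.$$

Mixed-HT does not use the profile, so it adapts to it. Our main result says that it is optimal for every profile.

**Theorem 3.4 (minimax risks).** *Under (A1),*
$$\inf_{\hat\Pi}\sup_{\mathcal F}\mathbb E\,\mathcal L_\Pi\ \asymp\ \min\{1,s^{-1/2}\}+\mathcal V.$$
*If in addition $s\ge C_0$, then*
$$\inf_{\hat P}\sup_{\mathcal F}\mathbb E\,\mathcal L_P\ \asymp\ \mathcal V.$$

We say that consistent estimation is possible if the minimax risk tends to zero. Constants in the corollaries may also depend on the quantities held fixed.

**Corollary 3.5 (pure nodes).** *Assume (A1) and $s\ge C_0$. Let the profile be a constant $m\ge1$, and put $\ell=\log(n/m)$.*

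1. *If $m\le n^\beta$ for a fixed $\beta<1$, both risks are of order $\min\{1,\sqrt{\log n/s}\}$.*
2. *If $s\ge\log n$, the risk for $\Pi$ is of order $s^{-1/2}(1+\ell^2/\log^{3/2}n)$. It is of order $s^{-1/2}$ if and only if $\ell=O(\log^{3/4}n)$.*
3. *If $h$ is bounded and $\ell=o(\log n/\log\log n)$, consistent estimation of $\Pi$ is possible if and only if $s\to\infty$.*
4. *If $\lambda$ is fixed and $h\ge\log n$, consistent estimation of $\Pi$ is possible if and only if*
$$\frac{d}{1+\ell^2/\log n}\to\infty.$$
5. *If $d$ and $\lambda$ are fixed and $m\asymp n$, the risk for $P$ is of order $(\log\log n/\log n)^2$ for bounded $h$, and of order $1/\log n$ for $h\ge\log n$.*

Memberships drawn from a Dirichlet distribution are never pure. Instead, the fraction within $\varepsilon$ of a corner behaves like a power of $\varepsilon$. The next corollary assumes only this last property.

**Corollary 3.6 (no pure nodes).** *Assume (A1), $s\ge1$ and $m(\varepsilon)=\lfloor c_0n\varepsilon^\alpha\rfloor$ for a fixed $\alpha>0$. The risk for $\Pi$ is of order*
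$$\frac1{\sqrt s}\Big(1+\frac{\log^2s}{\log^{3/2}n}\Big)+n^{-1/\alpha}.$$

In this class a logarithmic factor appears only for strong signals, once $\log s\gg\log^{3/4}n$.

Corner-hunting algorithms such as SVM-cone return $K$ nodes as the corners. The following result limits the purity of the nodes returned by any such rule.

**Proposition 3.7.** *Assume (A1) and $d\ge\log n$, and let the profile be a constant $m\ge1$. For every rule that returns $K$ nodes there is a model in $\mathcal F$ under which, with probability at least $1/3$, every returned node satisfies*
$$\pi_i(1)\le1-c\min\Big\{1,\frac{\log(n/m)}{\sqrt{s\log n}}\Big\}.$$

For $s\ge\log n$ this deficit is of order $v(m)\log n/\log(n/m)$, which is much larger than $v(m)$ when $m=n^{1-o(1)}$. For weaker signals the contrast is greater. Take $d\ge\log n$, $m\approx n\exp(-\log^{0.9}n)$ and $1\ll s\le\log^{0.8}n$. Then the memberships can be estimated consistently, although no rule reliably finds a nearly pure node in every community.

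**Remark 3.8 (comparison to Qing and Wang, 2020).** For $h=1$, our lower bounds use balanced models with $1/8\le t_i\le1$. So under (I2) alone, the rate $\sqrt{\log n/s}$ in their Corollary 3.8 cannot be improved, and $s\gg\log n$ is necessary even for average consistency. The cause is the scarcity of pure nodes rather than connectivity, as Corollary 3.5(3) shows.

**Remark 3.9 (comparison to other optimality results).** For $s\ge\log n$, Corollary 3.5(2) gives the exact order between the lower and upper bounds of Jin and Ke (2017) and Ke and Wang (2022), as a function of $m$. Noskov and Panov (2023) estimate $P$ at rate $(dm)^{-1/2}$, without degree correction and under further conditions on the memberships. Over $\mathcal F$, even $m\asymp n$ gives only $s^{-1/2}\log^{-3/2}n$.

## 4 Conclusion

We have determined how the supply of pure nodes governs estimation in the DCMM model. As pure nodes become plentiful, the threshold for consistency falls from $s\gg\log n$ to $s\gg1$, at a pace set by the degree heterogeneity. Our results hold for fixed $K$, up to constants, and away from the densest graphs. Mixed-HT is a theoretical construction and has not been tested numerically. The dependence on $K$ and the smallest admissible $C_0$ remain open.

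# Supplementary material

## A Polynomials

### A.1 Proof of Lemma 2.1

The first claim follows from $T_j(1)=1$ and $T_1(x)=x$. Write $\xi=\sin^2\phi$ with $0\le\phi\le\pi/2$. Then
$$\xi\psi(\xi)=\frac1M\sum_{j=1}^M\sin^2(j\phi)\le1.$$
If $M\phi\le\pi/2$, then $\sin(j\phi)\ge2j\phi/\pi$, so the average is at least $4M^2\phi^2/(3\pi^2)\ge M^2\xi/8$. Otherwise the Dirichlet kernel formula gives $\sum_{j=1}^M\cos(2j\phi)\le1/(2\sin\phi)\le M/2$, so the average is at least $1/4$.

The coefficients of $T_j(1-2x)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. The corresponding sum is therefore at most $6^M$ for $\psi$, and at most $6^L6^{ML}$ for $F$. ∎

### A.2 Estimating powers

**Lemma A.1.** *Let $Y_j$ be independent Bernoulli$(p_j)$ variables with $p_j\le n^{-\gamma}$. Let $\beta_j$ be real numbers and $\mu=\sum_jp_j\beta_j$. Suppose $|\mu|\le1$, $\max_j|\beta_j|\le\sigma$ and $\sum_jp_j\beta_j^2\le\sigma$, where $\sigma\le C$. Put $x=(Y_j\beta_j)_j$ and $q=4K+8$. For $1\le l\le\log n$,*
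$$\|\mathsf U_l(x)\|_{L^q}\le\big(C(1+\sigma\log n)\big)^l,\qquad |\mathbb E\mathsf U_l(x)-\mu^l|\le C^ln^{-\gamma}.$$

*Proof.* Let $Z=|\sum_jx_j|+(l\sum_jx_j^2)^{1/2}$. If $Z=0$, then $\mathsf U_l(x)=0$. Otherwise, the inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives $|\prod_j(1+zx_j)|\le e^{3l/2}$ on the circle $|z|=l/Z$. Cauchy's estimate then gives $|\mathsf U_l(x)|\le(e^{3/2}Z)^l$.

By the moment form of Bernstein's inequality, with $r=ql$,
$$\Big\|\sum_jx_j\Big\|_{L^r}\le1+C(\sqrt{r\sigma}+r\sigma),\qquad \Big\|\sum_jx_j^2\Big\|_{L^r}\le C(\sigma+r\sigma^2).$$
So $\|Z\|_{L^r}\le C(1+\sigma\log n)$, which proves the first bound.

By independence, $\mathbb E\mathsf U_l(x)=\mathsf U_l((p_j\beta_j)_j)$. Since $\sum_j(p_j\beta_j)^2\le Cn^{-\gamma}$, on the circle $|z|=l$ we have
$$\prod_j(1+zp_j\beta_j)=e^{z\mu}\big(1+O(l^2n^{-\gamma})\big).$$
Cauchy's estimate bounds the bias by $C\,l!\,l^{-l}e^ll^2n^{-\gamma}$. ∎

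### A.3 Matching moments

**Lemma A.2.** *Let $J\ge1$ be an integer and $0<\delta\le R$. There are probability measures $\nu_0$ on $[0,R]$ and $\nu_1$ on $\{-\delta\}\cup[0,R]$ with the same first $J$ moments, such that*
$$\nu_1(\{-\delta\})\ge e^{-2J\sqrt{\delta/R}},\qquad \int y_+\,d\nu_a\le4\pi\sqrt{R\delta}\quad(a=0,1).$$

*Proof.* Let $y_j=R\sin^2(j\pi/(2J))$ for $0\le j\le J$. Lagrange interpolation gives numbers $\alpha_j$ such that $f(-\delta)=\sum_j\alpha_jf(y_j)$ for all polynomials $f$ of degree at most $J$. By the barycentric formula for Chebyshev points (Berrut and Trefethen, 2004),
$$\alpha_j=D\,\frac{(-1)^j\omega_j}{y_j+\delta}$$
for some $D>0$, where $\omega_0=\omega_J=1/2$ and $\omega_j=1$ otherwise. Taking $f=1$ and $f(y)=T_J(1-2y/R)$ gives
$$\sum_j\alpha_j=1,\qquad Z:=\sum_j|\alpha_j|=T_J(1+2\delta/R)\le e^{2J\sqrt{\delta/R}}.$$
Let $\nu_0$ put mass $2(\alpha_j)_+/(Z+1)$ at $y_j$. Let $\nu_1$ put mass $2(-\alpha_j)_+/(Z+1)$ at $y_j$ and mass $2/(Z+1)\ge1/Z$ at $-\delta$. These are probability measures with the same first $J$ moments.

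At least $(2J/\pi)\sqrt{\delta/R}$ of the points satisfy $y_j\le\delta$. Hence $\sum_j\omega_j/(y_j+\delta)\ge J/(2\pi\sqrt{R\delta})$. Since $\sum_j\omega_j=J$, we get $\sum_j|\alpha_j|y_j\le2\pi Z\sqrt{R\delta}$, which proves the last claim. ∎

## B Proof of the upper bound

### B.1 Proof of Lemma 3.1

*Part 1.* We have $\sum_it_i^2\le hn$ and $h\le\sqrt n$. By Hoeffding's inequality, $G_a\succeq(c_0/8)I$ for all $a$, except with probability $Ce^{-c\sqrt n}$.

Fix $a$. Since $\sum_{i,j}\Omega(i,j)\le nd$, Bernstein's inequality and a union bound over at most $4^n$ pairs of sign vectors give
$$\big\|X_0-\Omega(S_a,S_a)/(nd)\big\|_{\infty\to1}\le C/\sqrt d\le C\lambda/\sqrt{C_0}\tag{2}$$
with probability at least $1-e^{-n}$. The diagonal of $\Omega$ contributes at most $1/d$ here. The constants in the rest of Part 1 do not depend on $C_0$, once $C_0$ is large.

Let $\Pi_a=\Pi(S_a,:)$. The matrix $X_0-X_{k-1}$ has rank at most $k-1$. By (2),
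$$K\|X_{k-1}\|_{\infty\to1}\ge\|\Pi_a'X_{k-1}\Pi_a\|\ge\sigma_k(\Pi_a'X_0\Pi_a)\ge\sigma_k(G_aPG_a)-C/\sqrt d\ge c\,\sigma_k(P).$$
So the $k$-th pivot $w_k'X_{k-1}\tilde w_k$ is at least $c\,\sigma_k(P)$.

Put $\tilde W=[\tilde w_1,\dots,\tilde w_K]$ and $Y=W_a'X_0\tilde W$. The matrices $W_a'X_k\tilde W$ are the successive Schur complements of $Y$, padded with zeros. Thus $\det Y$ is the product of the pivots, and $|\det Y|\ge c|\det P|$.

Define $\tilde N$ from $\tilde W$ as $N_a$ is defined from $W_a$. Both have norm at most $\sqrt K$, and (2) gives $Y=N_aP\tilde N'+O(d^{-1/2})$. Hence $\sigma_k(Y)\le C\sigma_k(P)$ for all $k$. Together with the determinant bound, this forces $\sigma_k(Y)\ge c\,\sigma_k(P)$ for all $k$. For large $C_0$ it follows that $\sigma_k(N_aP\tilde N')\ge c\,\sigma_k(P)$. Multiplying over $k$ gives $|\det N_a|\ge c$, and Part 1 follows.

*Parts 2 and 3.* Condition on the partition and the diagonal blocks of $A$. For $a\ne b$, Bernstein's inequality gives, with probability at least $1-Cn^{-2}$,
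$$\hat\Gamma_{ab}=N_aPN_b'+O(\lambda\zeta_0),\qquad (nd)^{-1}W_a'A(S_a,S_b)\mathbf 1=N_aPG_b\mathbf 1+O(\lambda\zeta_0).\tag{3}$$
In particular $\|\hat\Gamma_{ab}^{-1}\|\le C/\lambda$. For block indices $p,q,r$ with $q\ne r$ and $p\notin\{r,0\}$, (3) implies
$$\hat\Gamma_{qr}=N_qN_p^{-1}\hat\Gamma_{pr}+O(\lambda\zeta_0),\qquad \hat\Gamma_{pr}^{-1}\hat\Gamma_{p0}=(N_r')^{-1}N_0'+O(\zeta_0).$$
The second matrix is bounded. Therefore
$$\hat\Gamma_{qr}\hat\Gamma_{pr}^{-1}\hat\Gamma_{p0}=N_qN_p^{-1}\hat\Gamma_{p0}+O(\lambda\zeta_0)=N_qPN_0'+O(\lambda\zeta_0).$$
This proves the claim on $\hat Q$, and shows that $\tilde\Gamma_b=N_{b_2}PN_0'+O(\lambda\zeta_0)$. Part 2 follows because $N_aP=(N_aPN_0')B$. Finally, (3) gives $g=G_0\mathbf 1+O(\zeta_0)$, and the entries of $G_0\mathbf 1$ lie in $[c_0/8,1]$. ∎

### B.2 Proof of Lemma 3.2

Work on the event of Lemma 3.1. For $i\in S_b$ define
$$y_i=t_i\,u'\tilde\Gamma_b^{-1}N_{b_2}P\pi_i,\qquad \tau_i=\frac1d\sum_{j\in S_{b_3}}\Omega(i,j),\qquad \eta_i=\frac{y_i}{C_2\Delta R_i},\qquad \xi_i=\frac{\tau_i}{R_i}.$$
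We have $\tau_i=t_i\pi_i'PG_{b_3}\mathbf 1$, and $P$ has unit diagonal and entries in $[0,1]$. So Lemma 3.1 gives
$$y_i=t_i\big(u'B\pi_i+O(\zeta_0)\big),\qquad c_0t_i/8\le\tau_i\le t_i.\tag{4}$$

*Step 1: ranges.* We claim that, with probability at least $1-Cn^{-2}$,
$$\max\{t_i,H\}\le R_i\le C(t_i+H)\quad\text{for all }i.\tag{5}$$
If $H=h$, then $R_i=h$ and (5) is immediate. Otherwise $H\ge\log n/d$. The variable $D_i=d^{-1}\mathbf 1'A(S_{b_1},i)$ has mean in $[c_0t_i/8,t_i]$, and Bernstein's inequality gives $|D_i-\mathbb ED_i|\le\mathbb ED_i/2+CH$. This proves (5) for large $C_1$.

Suppose first that $s<\log n$. Then $\Delta=1$, and (4) gives $|y_i|\le C_2\tau_i$ for large $C_2$. Hence $|\eta_i|\le\xi_i\le1$.

Suppose next that $s\ge\log n$. Then $H=M=1$ and $\psi\equiv1$. Put $r_i=d^{-1}W_{b_1}'(A-\Omega)(S_{b_1},i)$. In either regime, Lemma 3.1 gives
$$\|\hat z_i-t_iB\pi_i\|\le C\zeta_0t_i+C\lambda^{-1}\|r_i\|.\tag{6}$$
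With probability at least $1-Cn^{-2}$, every $i$ satisfies $\|r_i\|\le C(\sqrt{t_i\log n/d}+\log n/d)$. Since $s\ge\log n$, the right side of (6) is then at most $C\Delta R_i$. For large $C_2$ we obtain $|u'\hat z_i-y_i|\le C_2\Delta R_i/2$ for all $i$ and $u$.

In both regimes, the following statements therefore hold.

* (a) If all $y_i\ge0$, screening does not reject $u$.
* (b) Every node with $y_i\le0$ belongs to $\mathcal J$.
* (c) If screening does not reject $u$, every $i\in\mathcal J$ has $|\eta_i|\le1$ and $|\eta_i\psi(\xi_i)|\le1$.

*Step 2: estimation error.* Fix $u$ and $b$. Condition on the partition and on all of $A$ except the edges from $S_b$ to $S_{b_2}\cup S_{b_3}$. This fixes $\tilde\Gamma_b$, the set $\mathcal J\cap S_b$, and $R_i,\eta_i,\xi_i$ for $i\in S_b$. The lists $x^{(i)},\tilde x^{(i)}$, $i\in S_b$, are then mutually independent, and their sums have means $\eta_i$ and $\xi_i$.

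Restrict attention to the event $\|\tilde\Gamma_b^{-1}\|\le C/\lambda$, and to those $i\in\mathcal J\cap S_b$ with $|\eta_i|\le1$ and $R_i\ge\max\{t_i,H\}$. These restrictions depend only on the conditioning variables. Since $\sum_j\Omega(i,j)\le dt_i$, Lemma A.1 applies to $x^{(i)}$ with
$$\sigma=\frac{C}{s\Delta^2}=\frac C{\min\{s,\log n\}},$$
and to $\tilde x^{(i)}$ with $\sigma=1/(Hd)$.

The polynomial $F$ has degree $L$ in $\eta$ and at most $ML$ in $\xi$. Lemmas 2.1 and A.1 give
$$\|\hat F_i\|_{L^q}\le C^{ML}e^{L\Lambda(s)+ML\Lambda(Hd)},\qquad |\mathbb E\hat F_i-F(\eta_i,\xi_i)|\le C^{ML}n^{-\gamma},$$
where $C$ does not depend on $c_1$. By construction,
$$ML\le ML\Lambda(Hd)\le L\Lambda(s)\le c_1\log n.$$
For small $c_1$, the two bounds are therefore at most $n^{1/4}$ and $n^{-\gamma/2}$.

By the Marcinkiewicz–Zygmund inequality, the centered sum of these $\hat F_i$ has $L^q$ norm at most $Cn^{3/4}$. It exceeds $n/10$ in absolute value with probability at most $Cn^{-q/4}=Cn^{-K-2}$. Take a union bound over the net and the four blocks. With probability at least $1-Cn^{-2}$, every net point that survives screening satisfies
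$$\Big|\sum_{i\in\mathcal J}\hat F_i-\sum_{i\in\mathcal J}F(\eta_i,\xi_i)\Big|\le n/2.\tag{7}$$

*Step 3: acceptance.* Suppose $\min_k(B'u)(k)\ge\zeta$. By (4), all $y_i\ge0$. By (a) and (c), $u$ survives screening and $\eta_i\psi(\xi_i)\in[0,1]$ on $\mathcal J$. Hence $F(\eta_i,\xi_i)\le1$ on $\mathcal J$, and (7) shows that $u$ is accepted.

*Step 4: rejection.* Choose $\varepsilon$ with $\varepsilon+v(m(\varepsilon))\le2\mathcal V<1$. Put $m=m(\varepsilon)\ge1$ and $\ell=\log(n/m)\ge\log200$. Since $v(m)<1$, the definitions of $L$ and $M$ give
$$v(m)\asymp\frac{\Delta H\ell^2}{M^2L^2},\qquad \ell\le CL.\tag{8}$$
For the second bound, use $L\asymp\log n$ if $s\ge\log n$, and $\ell\Lambda(s)\le\log n$ otherwise.

Suppose $(B'u)(k)\le-C_3\mathcal V$ and $u$ survives screening. By (C3), at least $m$ nodes have $t_i\ge c_0$ and $\pi_i(k)\ge1-\varepsilon$. For large $C_3$, (4) gives $y_i\le-C_3\mathcal Vt_i/2$ for these nodes, so they lie in $\mathcal J$. By (4) and (5), they also satisfy $\xi_i\ge c/H$. Lemma 2.1, the bound $M^2\le H$ and (8) now give
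$$-2\eta_i\psi(\xi_i)=\frac{-2y_i}{C_2\Delta\tau_i}\,\xi_i\psi(\xi_i)\ge\frac{cC_3\mathcal VM^2}{\Delta H}\ge cC_3\frac{\ell^2}{L^2}.$$
We have $T_L(1+x)\ge\frac12(1+\sqrt{2x})^L$ for $x\ge0$, and $\ell/L$ is bounded. So for large $C_3$, each of these nodes has
$$F(\eta_i,\xi_i)\ge\tfrac12e^{2\ell}\ge100\,n/m.$$
Since $L$ is even, $F\ge-1$ everywhere. Thus $\sum_{i\in\mathcal J}F(\eta_i,\xi_i)\ge99n$, and (7) shows that $u$ is rejected. ∎

### B.3 Proof of Theorem 3.3

The errors are bounded, so we may assume that $\mathcal V$ is smaller than any given constant. Work on the events of Lemmas 3.1 and 3.2. Their complement has probability $O(n^{-2})=O(\mathcal V)$.

*The corners.* For an accepted $u$, the vector $B'u$ has norm of order one and entries at least $-C_3\mathcal V$. Hence $u'\bar z=g'B'u$ lies in $[c,C]$. Put
$$\beta(u)=\frac{\operatorname{diag}(g)B'u}{u'\bar z}.$$
Its entries sum to one and are at least $-C\mathcal V$, so $\|\beta(u)\|\le\|\beta(u)\|_1\le1+C\mathcal V$. Step 4 of the algorithm maximizes $|\det[\beta(u_1),\dots,\beta(u_K)]|$.

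For a large $C$, the net point closest to the direction of $(B')^{-1}(e_k+C\zeta\mathbf 1)$ is accepted, and it has $\beta(u)=e_k+O(\zeta)$. So the maximal determinant is at least $1-C\mathcal V$. By Hadamard's inequality, each selected vector has $\|\beta\|\ge1-C\mathcal V$. Therefore
$$\|\beta\|_\infty\ge\|\beta\|^2/\|\beta\|_1\ge1-C\mathcal V.$$
Each selected $\beta$ is thus within $O(\mathcal V)$ of a standard basis vector. These basis vectors are distinct, because the determinant is close to one in absolute value.

After relabeling, $B'\hat U=(I+O(\mathcal V))D$ with $D$ positive and diagonal. Hence $(\hat U')^{-1}=B(I+O(\mathcal V))D^{-1}$. Since $B'\hat QB=P+O(\lambda\zeta_0)$ and $P$ has unit diagonal, the rescaling in Step 4 gives
$$\hat B=B(I+E),\qquad\|E\|\le C\mathcal V.$$

*The memberships.* By (6),
$$\|\hat B^{-1}\hat z_i-t_i\pi_i\|_1\le C\mathcal Vt_i+C\lambda^{-1}\|r_i\|.$$
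Taking the positive part and normalizing multiplies this error by at most $2/t_i$. Since $\mathbb E\|r_i\|^2\le Kt_i/d$, the first bound follows.

*The mixing matrix.* Let $\Xi=P-\mathbf 1\mathbf 1'$. It has zero diagonal, and $\|\Xi\|\ge\sigma_2(P)\ge\lambda$. With $x=(I+E)'\mathbf 1$,
$$\hat P=(I+E)'P(I+E)+O(\lambda\zeta_0)=xx'+\Xi+O(\mathcal V\|\Xi\|).$$
The matrix $\hat P$ has unit diagonal and $x$ is positive. Comparing diagonals gives $x=\mathbf 1+O(\mathcal V\|\Xi\|)$. Hence $\|\hat P-P\|\le C\mathcal V\|\Xi\|$. ∎

## C Proofs of the lower bounds and corollaries

### C.1 A family of models

Put $\rho=1-3\lambda/2\ge1/4$ and $P_0=\rho\mathbf 1\mathbf 1'+(1-\rho)I$. Give node $i$ a position $x_i\in\mathbb R^K$, and let
$$\Omega(i,j)=\frac d{16n}\,x_i'P_0x_j.$$
Place $\lfloor n/(2K)\rfloor$ *anchor* nodes at each $e_k$. Place $N\le n/3$ *free* nodes at positions $e_1+y_iw$, where $w$ is either $e_2-e_1$ or $e_2$. Place all other nodes at $e_2$. If all positions are nonnegative, this is a DCMM model with mixing matrix $P_0$, $t_i=\|x_i\|_1/4$ and $\pi_i=x_i/\|x_i\|_1$.

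Fix all positions except that of one free node $i$. The entries of row $i$ are independent, with means $p_j+(y_i-R)\beta_j$, where $p_j$ is the mean at a reference value $y_i=R$. In all our uses $0<p_j\le1/2$. The likelihood ratio of the row with respect to $y_i=R$ is
$$\prod_j\Big(1+(y_i-R)\beta_j\frac{A(i,j)-p_j}{p_j(1-p_j)}\Big).$$
Expanding the product gives orthogonal terms. Suppose $y_i$ is drawn from one of two laws on $[-R,R]$ that share their first $J\ge0$ moments. By the Cauchy–Schwarz inequality, the total variation distance between the two laws of $A$ satisfies
$$\mathrm{TV}^2\le\sum_{l>J}\frac{(4\kappa)^l}{l!},\qquad \kappa=R^2\sum_j\frac{\beta_j^2}{p_j(1-p_j)}.\tag{9}$$

Below, all $y_j$ lie in $[-\delta,R]$ for a small $\delta$, so the entries of $P_0x_j$ are at least $1/8$. This gives two bounds on $\kappa$.

* If $w=e_2-e_1$ and $R\le1$, then $|\beta_j|\le C\lambda d/n$ and $p_j\ge cd/n$. Hence $\kappa\le CR^2s$.
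* If $w=e_2$, then $p_j\ge R\beta_j\ge0$. Hence $\kappa\le2R\sum_j\beta_j\le CRd$, provided that $\sum_{j\neq i}(y_j)_+\le n$.

### C.2 Proof of Theorem 3.4

The upper bounds follow from Theorem 3.3 and $n^{-1}\sum_i\sqrt{t_i}\le1$. When $s<C_0$, use $\mathcal L_\Pi\le2$.

**The term $\min\{1,s^{-1/2}\}$.** Take $N=\lceil n/4\rceil$, $w=e_2-e_1$ and $R=c\min\{1,s^{-1/2}\}$. Let the $y_i$ be independent and uniform on $\{0,R\}$. All resulting models lie in $\mathcal F$ and have $t_i=1/4$. By (9) with $J=0$ and $c$ small, changing one $y_i$ changes the law of $A$ by at most $1/2$ in total variation. Hence every estimator satisfies
$$\mathbb E\,\big|\|\hat\pi_i\|_\infty-\|\pi_i\|_\infty\big|\ge R/4$$
for each free node. The quantity inside the expectation is at most $\|\mathcal P\hat\pi_i-\pi_i\|_1$ for every $\mathcal P$. So the risk is at least $cR$. This settles the case $s<1$, and we now assume $s\ge1$.

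**The term $\mathcal V$.** Let $m=m(\mathcal V/2)$ and $\delta=c_2\mathcal V$, where $c_2\le1/2$ is a small constant. By the definition of $\mathcal V$, we have $v(m)\ge\mathcal V/2$. Take $N=\lceil4\sqrt{mn}\rceil\le n/3$ free nodes. If $m=0$ there are no free nodes, and Steps 1 and 2 below are not needed.

*Step 1: the two priors.* Put $\ell=\log(n/m)$. If $\Lambda(s)^2\ge H\Lambda(Hd)^2$, set
$$w=e_2-e_1,\qquad R=\Delta,\qquad \chi=\min\{s,\log n\}.$$
Otherwise $H>1$, so $Hd\le\log n$ and $\Delta=1$. In this case set
$$w=e_2,\qquad R=H,\qquad \chi=Hd.$$
In both cases $1\le\chi\le\log n$ and $R\le h$. Moreover,
$$\mathcal V\le 4R\,\ell^2\Lambda(\chi)^2/\log^2n.$$

Let $J=\lceil C_4\log n/\Lambda(\chi)\rceil$ for a large constant $C_4$. Choose $c_2$ so small that $\delta\le R\ell^2/(16J^2)$. We also have $\delta\le R$, because either $R\ge1$ or $J\ge\log n\ge\ell$. Take $\nu_0,\nu_1$ from Lemma A.2. Under hypothesis $a\in\{0,1\}$, draw the $y_i$ independently from $\nu_a$.

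We have $\nu_1(\{-\delta\})\ge e^{-\ell/2}=\sqrt{m/n}$. Under hypothesis 1, the number of free nodes with $y_i=-\delta$ is therefore binomial with mean at least $4m$. By Chebyshev's inequality, it is at least $m$ with probability at least $3/4$.

We next show that, whichever of the two laws each free node uses,
$$\mathbb P\Big(\sum_i(y_i)_+>n\Big)\le n^{-2}.\tag{10}$$
This is trivial if $R\le1$. Otherwise $R=H\le\log n$ and $J\ge C_4\chi/2\ge C_4R/2$. Lemma A.2 bounds the mean of the sum by
$$4\pi N\sqrt{R\delta}\le5\pi n\,\ell e^{-\ell/2}R/J\le n/2.$$
Hoeffding's inequality gives (10).

*Step 2: the priors are indistinguishable.* Switch the free nodes from $\nu_0$ to $\nu_1$ one at a time. At each switch, condition on all other positions. By (10) and Section C.1, we have $\kappa\le C\chi$ except with probability $n^{-2}$. For large $C_4$, this gives
$$\frac{J}{4e\kappa}\ge\Big(e+\frac{\log n}\chi\Big)^{1/2}=e^{\Lambda(\chi)/2}.$$
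The sum in (9) is then at most $Ce^{-J\Lambda(\chi)/2}\le Cn^{-C_4/2}\le n^{-4}$. Adding over the switches, the laws of $A$ under the two hypotheses differ by at most $2/n$ in total variation.

*Step 3: the parameters.* Under hypothesis 0, use the mixing matrix $P_0$. Under hypothesis 1, move the first corner to the ray through $e_1-\delta w$. This is the ray through $e_1-\delta_1e_2$, where $\delta_1$ equals $\delta/(1+\delta)$ or $\delta$. If $m=0$, take $\delta_1=\delta$. Put
$$\alpha^2=(e_1-\delta_1e_2)'P_0(e_1-\delta_1e_2)=(1-\delta_1)^2+3\lambda\delta_1,$$
$$B_1=\big[(e_1-\delta_1e_2)/\alpha,\ e_2,\dots,e_K\big],\qquad P_1=B_1'P_0B_1.$$
The matrix $P_1$ has unit diagonal. It differs from $P_0$ only in its first row and column, where
$$P_1(1,2)=\frac{\rho-\delta_1}\alpha\le\rho-\lambda\delta,\qquad P_1(1,k)=\frac{\rho(1-\delta_1)}\alpha\quad(k\ge3).$$
These entries lie in $[0,1]$ and equal $\rho-O(\lambda\delta)$. Hence $\sigma_K(P_1)\ge\lambda$ for small $c_2$, and both $P_0$ and $P_1$ are within $C\lambda$ of $\mathbf 1\mathbf 1'$.

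The vectors
$$x_i^*=B_1^{-1}x_i=\big(\alpha x_i(1),\ x_i(2)+\delta_1x_i(1),\ x_i(3),\dots\big)'$$
are nonnegative. So hypothesis 1 is a DCMM model with mixing matrix $P_1$, $t_i=\|x_i^*\|_1/4$ and $\pi_i=x_i^*/\|x_i^*\|_1$.

We check (C2) and (C3). Set $y_i=0$ for nodes that are not free. Under either hypothesis,
$$1/8\le t_i\le(1+(y_i)_+)/2\le h.$$
The anchors alone give $\sum_it_i\pi_i\pi_i'\succeq c_0nI$. So (C2) holds outside the event in (10).

All anchors are pure, except those at $e_1$ under hypothesis 1. For these,
$$1-\pi_i(1)=\frac{\delta_1}{\alpha+\delta_1}\in[\delta/4,\ \delta].$$
They provide the nodes required by (C3) for $\varepsilon\ge\mathcal V/2$. For smaller $\varepsilon$ at most $m$ nodes are required, and the free nodes with $y_i=-\delta$ are pure. Thus the model lies in $\mathcal F$ with probability $1-o(1)$ under hypothesis 0, and at least $3/4-o(1)$ under hypothesis 1.

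*Step 4: reduction to testing.* The average of $\|\pi_i\|_\infty$ over the anchors at $e_1$ equals 1 under hypothesis 0, and is at most $1-\delta/4$ under hypothesis 1. The smallest entry of the mixing matrix equals $\rho$ under hypothesis 0, and is at most $\rho-\lambda\delta$ under hypothesis 1. Neither quantity depends on the labeling of the communities.

So any estimator of $\Pi$, or of $P$, yields a test that is correct whenever its loss is below $c\delta$. The two error probabilities of any test sum to at least $1-2/n$. Consequently
$$2\sup_{\mathcal F}\mathbb P(\text{loss}\ge c\delta)\ge3/4-o(1),$$
and both risks are at least $c\mathcal V$. ∎

### C.3 Proofs of Corollaries 3.5 and 3.6

For a constant profile, $\mathcal V=v(m)$. Parts 1, 2 and 5 of Corollary 3.5 follow by substitution in (1). For Part 3, bounded $h$ gives $v(m)\le C(\ell\log\log n/\log n)^2\to0$.

For Part 4, put $x=\ell^2/(d\log n)$. If $d<\log n$, then $H=\log n/d$ and $\Lambda(s)^2\le CH$, so $v(m)\asymp\min\{1,x\}$. If $d\ge\log n$, then $v(m)\asymp\sqrt x\,\ell/\log n$, and this last expression lies between $x$ and $\sqrt x$. Hence the risk tends to zero if and only if $d\to\infty$ and $x\to0$.

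For the upper bound in Corollary 3.6, take $\varepsilon=\max\{s^{-1/2},(c_0n/2)^{-1/\alpha}\}$. Then $\log(n/m(\varepsilon))\le C\log(es)$. If $s\ge\log n$, substitute this in (1). If $s<\log n$, the bracket in (1) is at most $C\log n$, so
$$v(m(\varepsilon))\le C\log^2(es)/\log n\le Cs^{-1/2}.$$

For the lower bound, $m(\varepsilon)=0$ when $\varepsilon<(c_0n)^{-1/\alpha}$, so $\mathcal V\ge cn^{-1/\alpha}$. The term with $\log^2s$ matters only if $s\ge\log n$. In that case each $\varepsilon$ satisfies either $\varepsilon\ge s^{-1/4}$ or $m(\varepsilon)\le ns^{-\alpha/4}$. Either way,
$$\varepsilon+v(m(\varepsilon))\ge\frac{c\log^2s}{\sqrt s\,\log^{3/2}n}.\qquad∎$$

### C.4 Proof of Proposition 3.7

Let $\ell=\log(n/m)$ and $\delta=c_3\min\{1,\ell/\sqrt{s\log n}\}$ for a small constant $c_3$. Use the models of Section C.1 with $w=e_2-e_1$ and $N=\lceil n/4\rceil$, but move the anchors of community 1 to $e_1+\delta w$. Independently for each free node, set $y_i=0$ with probability $p=16m/n$, and $y_i=\delta$ otherwise. The number of pure nodes in community 1 is binomial with mean at least $4m$. So the model lies in $\mathcal F$ with probability at least $3/4$.

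Fix a free node $i$ and all other positions. Consider the log-likelihood ratio of $y_i=0$ against $y_i=\delta$. Under $y_i=0$, it is a sum of independent terms bounded by $C\lambda\delta$, and its mean and variance are at most $Cs\delta^2$. By Bernstein's inequality and $d\ge\log n$, with probability at least $1-n^{-2}$ it is at most
$$C\big(s\delta^2+\delta\sqrt{s\log n}\big)\le Cc_3\ell.$$
Let $E_i$ be the event that the rule returns $i$. A change of measure gives
$$\mathbb P(E_i,\ y_i=0)\le\frac p{1-p}\,e^{Cc_3\ell}\,\mathbb P(E_i)+n^{-2}.$$
Sum over $i$, using $\sum_i\mathbb P(E_i)\le K$ and $e^\ell\ge100K$. The probability that the rule returns a pure node of community 1 is at most
$$18K\,e^{-(1-Cc_3)\ell}+n^{-1}\le1/4$$
for small $c_3$. With probability at least $1/2$, therefore, the model lies in $\mathcal F$ and every returned node has $\pi_i(1)\le1-\delta$. Averaging over the prior gives a model in $\mathcal F$ with the stated property. ∎
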